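# ORDERING AS EXTRAPOLATION: UPDATE ORDER ALONE MAKES GRADIENT DESCENT–ASCENT CONVERGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Alternating gradient descent–ascent (GDA) circles the solution of a bilinear game forever. The standard remedies modify the update, average the iterates, or use negative step sizes. We prove that choosing the order of the updates is enough. In each round every coordinate takes one gradient step with a common positive step size. The only decision is which coordinates of the minimizing player move before the opponent. Changes of this order leave behind a lookahead, which we use in three ways. A deterministic relay *steers* it, and makes the iterates converge on every smooth convex–concave problem with a saddle point. By *timing* the changes, constant-step GDA solves every solvable bilinear game in $O(\kappa^2\log(1/\varepsilon))$ rounds, independently of the dimension. This is the rate of constant-step extragradient, and it is optimal over all orders and constant steps. For monotone finite sums whose components have fixed directions, randomly *sorting* the large components to the front makes an epoch imitate a relaxed proximal step. Both feedback and the freedom to order individual coordinates are necessary for the results on games.

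## 1 INTRODUCTION

Gradient play in a zero-sum game rotates around the equilibrium, and a convergent method has to damp that rotation. We consider

$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^m} f(x,y),\qquad F=(\nabla_xf,-\nabla_yf),\qquad z=(x,y),\tag{1}$$

with $f$ smooth and convex–concave, and more generally monotone equations $F(z)=0$. Extragradient obtains its damping by evaluating $F$ slightly ahead of the current point.

Anonymous (2026) proposed to regard the order of the components of a finite sum as a control. That work assumes strongly monotone components, so every order already contracts, and it uses the order to reduce the bias of stochastic extragradient (SEG). Our question is whether the order can supply the contraction itself.

**Order as a lookahead.** Suppose a coordinate of $x$ has been moving after the opponent in each round, and now starts moving before. The opponent sees it take two steps in succession. After the opposite change, the opponent sees it take none. The two changes cancel in the count of steps. They do not cancel in displacement, because they occur at different values of the gradient. What remains is

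$$E_k=E_0+\sum_{j<k}(\xi_{j+1}-\xi_j)\odot\nabla_xf(z_j),\tag{2}$$

where $\xi_j\in\{0,1\}^d$ marks the coordinates that move early and $\odot$ is the coordinatewise product. This vector enters the dynamics as an extrapolation does (Lemma 1). We exploit the effect in three ways.

- **Steer it.** A hysteresis rule keeps $E_k$ aligned with the gradient. The iterates then converge on every smooth convex–concave problem with a saddle point, with no additional gradient evaluations (Theorem 1).
- **Time it.** On bilinear games, rare but well-timed changes of order give linear convergence at the extragradient rate, with no dependence on dimension (Theorem 2). No order does better in the worst case (Proposition 1).
- **Sort it.** In a finite sum with fixed directions, visiting a component early with probability logarithmic in its norm produces extrapolation for the *whole sum*. Only the average needs to be monotone (Theorem 3).

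## 2 RELATED WORK

*Alternating GDA* conserves a quadratic energy and phase-space volume on bilinear games (Bailey et al., 2020). In matrix games its averages converge while its iterates need not (Nan et al., 2026). *Modified updates* restore convergence through extrapolation (Korpelevich, 1976; Popov, 1980; Lee et al., 2024) or negative momentum (Gidel et al., 2019; Shugart et al., 2026). Closest in aim are Shugart & Altschuler (2025), who keep the update and change the step sizes. They obtain faster rates than ours, and show that a prescribed schedule must contain negative steps. We keep the steps positive and use feedback.

*Chosen orders* accelerate minimization (Lu et al., 2022; Rajput et al., 2022) and reduce bias under strong monotonicity (Anonymous, 2026). Xu & Mirzasoleiman (2023) study decreasing-gradient orders for minimization. On merely monotone sums, Chae et al. (2024) show that SEG can diverge under reshuffling and flip-flop orders, and they repair it by anchoring. We know of no earlier theorem in which the order alone creates last-iterate convergence on these problem classes.

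*Borrowed ideas* include stabilization by state-dependent switching (Liberzon, 2003), the relay known as a Schmitt trigger, logarithmic thresholds from one-way trading (El-Yaniv et al., 2001), and near-identity changes of variables from geometric integration (Hairer et al., 2006). Bowling & Veloso (2002) damp cycles in two-action games with a state-dependent learning rate, a relative of the mechanism in Theorem 2.

## 3 SETUP

Sections 4.1 and 4.2 use two assumptions.

(A1) $f$ is differentiable and convex–concave, and $F$ is $L$-Lipschitz.

(A2) The set $Z^*$ of saddle points is nonempty, and $\operatorname{dist}(z_0,Z^*)\le R$.

We write $f^*$ for the saddle value, $\beta>0$ for the step size, and $\lambda=\beta L$. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

**Ordered GDA.** In round $k\ge1$, the coordinates of $x$ with $\xi_{k,i}=1$ take a gradient step, then $y$ does, then the remaining coordinates of $x$ do. We call the two groups *early* and *late*. The late steps of round $k$ and the early steps of round $k+1$ are consecutive, and together they form *turn* $k$ of the minimizing player. As in ordinary alternating GDA, a player evaluates its gradient once per turn:

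$$\begin{aligned}g_k&=\nabla_xf(x_k,y_k),& x_{k+1}&=x_k-\beta(\mathbf 1-\xi_k+\xi_{k+1})\odot g_k,\\ q_k&=\nabla_yf(x_{k+1},y_k),& y_{k+1}&=y_k+\beta q_k.\end{aligned}\tag{3}$$

A run starts with $\xi_0=\mathbf 1$, although the proofs allow any $\xi_0$. Coordinate $i$ *switches* at turn $k$ if $\xi_{k+1,i}\ne\xi_{k,i}$. Without switches, (3) is alternating GDA.

**Scope.** If $f$ is affine in $x$, sharing a gradient within a turn makes no difference. Then (3) is exactly the incremental method that visits $x_1,\dots,x_d,y$ in one permutation per round. This covers bilinear games and Lagrangians of smooth convex programs with linear equality constraints. For general $f$, the shared gradient is part of the model.

**Ordering inputs.** The rules for (3) use the minimizing player's own iterates and gradients, together with bounds on the problem constants. They use no Jacobian and no knowledge of a solution.

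### 3.1 The lookahead: what the order creates

Let $u_k=(x_k+\beta E_k,\,y_k)$, with $E_k$ from (2) and any $E_0$. Then (3) gives

$$u_{k+1}=u_k-\beta(g_k,-q_k).\tag{4}$$

Thus $u_k$ takes regular steps, using gradients evaluated at a point displaced by $-\beta E_k$.

**Lemma 1 (Energy inequality).** *Assume (A1) and $\lambda\le1$. For a saddle point $z'$, put $\theta=(1-\lambda/2)^{-1}$ and $H_k=\|u_k-z'\|^2-\theta\beta(f(z_k)-f^*)$. For every sequence of orders,*

$$H_{k+1}-H_k\le\beta^2\sum_{i=1}^d\big(\omega_{k,i}\,g_{k,i}^2-2E_{k,i}\,g_{k,i}\big),\tag{5}$$

*where $\omega_{k,i}=1$ if coordinate $i$ switches at turn $k$, and $\omega_{k,i}=\lambda$ otherwise.*

The order therefore dissipates energy when $E_k$ is sufficiently aligned with $g_k$. The difficulty is that $E_k$ cannot be set freely. Each coordinate can only add or subtract its current gradient, and additions and subtractions must alternate.

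## 4 CONTROLLING THE LOOKAHEAD

### 4.1 Steer it: relay orders

The first rule makes a coordinate late when its gradient crosses zero, which barely changes $E$. It makes the coordinate early again when the gradient is just large enough to reverse the sign of $E$.

> **Algorithm 1: Relay order at level $\tau$.**
> Initialize $E_0=\tau\operatorname{sgn}(g_0)$, with $\operatorname{sgn}0=1$. At turn $k$, for each $i$, let $s=\operatorname{sgn}E_{k,i}$.
> 1. If $i$ is early, switch it exactly when $s\,g_{k,i}<0$.
> 2. If $i$ is late, switch it exactly when $s\,(E_{k,i}+g_{k,i})\le-\tau$.
>
> Update $E$ by (2) and $z$ by (3).

A *stage* runs Algorithm 1 with a constant step $\beta$ and level $\tau=5\lambda LR$. A new stage reinitializes $E$ and keeps the current $z$ and $\xi$.

**Theorem 1 (Order alone makes GDA converge).** *Assume (A1)–(A2). There are absolute constants $c,C>0$ for which the following hold.*

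*(i) For $K\ge d$, a single stage with $\beta=c\,(dK)^{-1/4}/L$ satisfies*

$$\frac1K\sum_{k<K}\|F(z_k)\|\le C\,LR\,d^{3/4}K^{-1/4}.$$

*(ii) If stage $j=0,1,\dots$ has $d^3128^j$ turns and step $c\,4^{-j}/(dL)$, then the whole sequence $z_k$ converges to a saddle point.*

*(iii) Suppose $\|F(z)\|\ge\sigma\operatorname{dist}(z,Z^*)$ for all $z$, with $\kappa=L/\sigma\ge1$. Keep the step $\beta=c/(d\kappa L)$ fixed, use stages of $\lceil C\kappa/\lambda^3\rceil$ turns, and halve $R$ after each stage. After $j$ stages, the distance to $Z^*$ is at most $2^{-j}$ times the initial $R$.*

No strong convexity, Hessian continuity or genericity is assumed. The dimension of $y$ does not enter, and the maximizing player runs ordinary gradient ascent throughout.

### 4.2 Time it: the optimal rate on bilinear games

Let $f(x,y)=x^\top Ay+a^\top x+b^\top y$ with $A\neq0$. Write $L$ and $\sigma$ for the largest and smallest nonzero singular values of $A$, and $\kappa=L/\sigma$. Here a fixed order conserves energy exactly, so the player can wait for a turn at which switching removes a definite fraction of it.

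> **Algorithm 2: Timed order.**
> Set $N=100\lceil10/(\beta\sigma)\rceil$ and $U=2R^2$. Repeat the following cycle.
> 1. Make no switch for $N^2$ turns. Let $\hat x$ be the mean of the $N^2$ new iterates $x_k$.
> 2. At each subsequent turn compute
> $$\hat P_i=\begin{cases}-\beta g_i\,(x_i-\hat x_i),& i\text{ early},\\ \ \ \beta g_i\,(x_i-\beta g_i-\hat x_i),& i\text{ late}.\end{cases}$$
> If $\sum_i(\hat P_i)_+\ge U/(8N)$, switch every $i$ with $\hat P_i>0$. Otherwise switch none.
> 3. Once step 2 has gone $N$ consecutive turns without a switch, halve $U$ and end the cycle.

The mean $\hat x$ is used only to choose the order. The iterate always follows (3).

**Theorem 2 (Extragradient's rate from permutations).** *For every bilinear game satisfying (A2) and every constant step $\beta\le1/(36L)$, the iterates of Algorithm 2 converge to a saddle point, and*

$$\operatorname{dist}(z_k,Z^*)\le3R\exp(-c\,\beta^2\sigma^2k)\qquad\text{for all }k.$$

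*At $\beta=1/(36L)$, distance $\varepsilon R$ is reached within $O(\kappa^2\log(3/\varepsilon))$ rounds, in every dimension.*

This matches the standard bound for constant-step extragradient (Mokhtari et al., 2020). The matrix may be rectangular or rank deficient, and may have repeated singular values.

### 4.3 Sort it: monotone finite sums

Now let $F=\frac1n\sum_iF_i$ act on a Euclidean space of any dimension. We replace (A1)–(A2) by the following.

(B1) $F$ is monotone and has a zero $z^*$ with $\|z_0-z^*\|\le R$.

(B2) $F_i(z)=\phi_i(z)v_i$, with $\phi_i$ scalar and $v_i$ a fixed unit vector. Each $F_i$ is $L$-Lipschitz and has an $M$-Lipschitz Jacobian.

Fixed directions arise when any operator is split by coordinates, in per-example updates of linear models, and in temporal-difference learning with linear features. The components need not be monotone or vanish at $z^*$.

An epoch applies $z\leftarrow z-\beta F_i(z-\alpha F_i(z))$ once for each $i$, where $0\le\alpha\le\beta$. The choice $\alpha=0$ gives plain steps, and $\alpha=\beta/2$ gives midpoint steps. Here $z_k$ is the iterate after $k$ epochs. Set

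$$h=\beta n,\qquad G=\max_i\|F_i(z^*)\|+4LR,\qquad r_0=hLG,\qquad\gamma=\frac1{\log(1+G/r_0)}.$$

> **Algorithm 3: Largest-first shuffle.**
> Let $p(r)=\min\{1,\gamma\log(1+|r|/r_0)\}$. At the start of each epoch, mark each $i$ early with probability $p(\phi_i(z_k))$, independently. Visit the early components and then the rest, each group in uniformly random order.

We compare this method with the relaxed proximal map

$$T=I-h\,F\circ J,\qquad J=\Big(I+\tfrac{1+\gamma}2hF\Big)^{-1}.$$

The resolvent $J$ is defined everywhere because $F$ is continuous and monotone (Minty, 1962). At $\gamma=0$, $T$ would be the implicit midpoint rule, which does not damp rotations. The order supplies the positive $\gamma$. The interaction of each component with itself is measured by

$$\Gamma=\Big|\frac\alpha\beta-\frac12\Big|\sup_{\|z-z^*\|\le4R}\Big\|\frac1{n^2}\sum_iDF_i(z)F_i(z)\Big\|\le\frac{LG}{2n}.$$

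**Theorem 3 (Largest-first shuffling extrapolates).** *Assume (B1)–(B2), $h\le1/(2L)$ and $0<\delta<1$. There is a constant $C$, depending only on $L,M,G,R$, with the following property. If*

$$\mathcal E:=C\Big(h+h^2\sqrt{K\log(2/\delta)}+Kh^3\Big)+Kh^2\Gamma\le R,$$

*then with probability at least $1-\delta$ we have $\max_{k\le K}\|z_k-T^kz_0\|\le\mathcal E$ and*

$$\|F(z_K)\|\le\frac{2R}{h\sqrt{\gamma K}}+L\mathcal E,\qquad\frac1K\sum_{k<K}\|F(z_k)\|^2\le\frac C{\gamma h^2K}+Ch^2.$$

*The probabilities may instead use the values recorded in the previous epoch, with arbitrary probabilities in the first. The conclusions then hold with $r_0=\sqrt{hL}\,G$ and with $Kh^{5/2}$ in place of $Kh^3$.*

We have $\Gamma=0$ for midpoint steps. We also have $\Gamma=0$ for plain steps when each $\phi_i$ is constant along $v_i$, as in the coordinate splitting of an affine operator with skew-symmetric matrix. With $\Gamma=0$ and current values, $h\asymp K^{-3/8}$ gives a last-iterate residual of $\widetilde O(K^{-1/8})$, where $\widetilde O$ hides logarithms. A small multiple of $K^{-1/3}$ gives a mean squared residual of $\widetilde O(K^{-1/3})$. Chae et al. (2024) obtain the latter exponent for general components by anchoring.

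For plain steps with $\Gamma>0$, the choice $h=1/(nL)$, $K=\lceil n^{8/3}\rceil$ gives $\|F(z_K)\|=\widetilde O(n^{-1/3})$ for large $n$. Current values cost $n$ additional evaluations per epoch, while recorded values cost none.

## 5 WHAT NO ORDER CAN DO

**Proposition 1 (Necessity and optimality).**

*(a) Take a bilinear game with $A\ne0$ and a saddle point. Apply any sequence of coordinate gradient steps whose coordinates and step sizes are chosen, possibly at random, independently of $z_0$. For almost every $z_0$, the iterates almost surely fail to converge to a saddle point.*

*(b) Let $f=\langle x,y\rangle$ on $\mathbb R^2\times\mathbb R^2$, with $x_0,y_0$ linearly independent. No sequence of gradient steps that moves one whole player at a time converges to the saddle point, even with adaptive orders and step sizes.*

*(c) Let $f=Lx_1y_1+\sigma x_2y_2$ with $\kappa=L/\sigma>2$, and $z_0=(1,1,1,1)$. For every constant step and every sequence of permutations of the four coordinates, the distance to the saddle point after $K$ rounds is at least $(1-4/\kappa^2)^K$.*

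Part (a) is the familiar volume obstruction (Bailey et al., 2020; Shugart & Altschuler, 2025). It rules out reshuffling and flip-flop orders. It applies to Section 4.3 for every $\alpha$, since extrapolating one coordinate of a bilinear game does not change that coordinate's gradient. Part (b) explains why we order individual coordinates. Part (c) shows that the $\kappa^2$ in Theorem 2 is optimal.

## 6 LIMITATIONS AND CONCLUSION

The order of the updates can decide whether a method converges at all. It makes GDA converge on smooth convex–concave problems, and on bilinear games its optimal constant-step complexity is $\Theta(\kappa^2\log(1/\varepsilon))$.

The results concern unconstrained problems with exact evaluations, and we report no experiments. The rates in Theorems 1 and 3 are slower than those of methods that change the update, and we do not claim they are sharp. Theorem 1(i) bounds the mean residual along the run. Without an error bound, its last-iterate counterpart (ii) uses decreasing steps and has no rate. Theorem 3 needs some restriction on the components: if all of them equal the planar rotation generator, the order is irrelevant and no step with $\alpha\le\beta/2$ decreases the norm.

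## A THE ENERGY INEQUALITY

**Proof roadmap.** Appendix B combines Lemma 1 with an invariant of the relay to bound the minimizing player's gradients, then transfers the bound to the opponent. Appendix C shows that a long run without switches must contain a profitable moment to switch. Appendix D identifies a sorted epoch with $T$ after a change of variables. Appendix E proves Proposition 1.

*Proof of Lemma 1.* Split the change in $f$ into

$$D_x=f(x_{k+1},y_k)-f(z_k),\qquad D_y=f(z_{k+1})-f(x_{k+1},y_k).$$

Convexity, concavity and the saddle inequalities give

$$\langle g_k,x_k-x'\rangle\ge f(z_k)-f^*,\qquad\langle q_k,y_k-y'\rangle\le f(x_{k+1},y_k)-f^*.$$

Expanding (4) therefore yields

$$\|u_{k+1}-z'\|^2-\|u_k-z'\|^2\le2\beta D_x+\beta^2\big(\|g_k\|^2+\|q_k\|^2-2\langle E_k,g_k\rangle\big).$$

Smoothness gives $D_y\ge\beta\|q_k\|^2/\theta$. Subtracting $\theta\beta(D_x+D_y)$, we obtain

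$$H_{k+1}-H_k\le(2-\theta)\beta D_x+\beta^2\big(\|g_k\|^2-2\langle E_k,g_k\rangle\big).$$

Let $m_i=1-\xi_{k,i}+\xi_{k+1,i}\in\{0,1,2\}$. Smoothness also gives $D_x\le-\beta\sum_i(m_i-\lambda m_i^2/2)g_{k,i}^2$. The resulting coefficient of $\beta^2g_{k,i}^2$ is $1-(2-\theta)(m_i-\lambda m_i^2/2)$. It is at most $1$, and it equals $\lambda$ when $m_i=1$. ∎

## B RELAY ORDERS: PROOF OF THEOREM 1

**Lemma 2 (Relay invariant).** *Fix a coordinate and omit its index. Suppose $|g_k-g_{k-1}|\le\tau$ for $1\le k<K$. Then $\tau\le|E_k|\le3\tau$ for $k\le K$. Moreover, if $k<K$ and $|g_k|\ge5\tau$, the coordinate does not switch at turn $k$ and $E_kg_k\ge\tau|g_k|$.*

*Proof.* Put $s_k=\operatorname{sgn}E_k$ and $g_{-1}=g_0$. We claim that one of the following holds at each $k\le K$:

- $\xi_k=1$, $\ \tau\le|E_k|\le2\tau$, and $s_kg_{k-1}\ge0$;
- $\xi_k=0$, $\ \tau\le|E_k|\le3\tau$, and $s_k(E_k+g_{k-1})>-\tau$.

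This holds at $k=0$, and a turn without a switch preserves it.

At a switch from early to late, $-\tau\le s_kg_k<0$ and $E_{k+1}=E_k-g_k$. Hence $s_{k+1}=s_k$ and $\tau\le|E_{k+1}|\le3\tau$. Also $s_{k+1}(E_{k+1}+g_k)=|E_k|>-\tau$.

At a switch from late to early, $E_{k+1}=E_k+g_k$ satisfies $-2\tau<s_kE_{k+1}\le-\tau$. Hence $s_{k+1}=-s_k$ and $s_{k+1}g_k\ge\tau+|E_k|>0$. This proves the claim.

In both cases of the claim, $s_kg_{k-1}>-4\tau$, so $s_kg_k>-5\tau$. If $|g_k|\ge5\tau$, then $s_kg_k>0$, and neither switching condition holds. ∎

**Lemma 3 (One stage).** *Let $z^*\in Z^*$ and $\lambda\sqrt d\le1/100$. Suppose the iterates $z_0,\dots,z_{K-1}$ of a stage lie within $2R$ of $z^*$. For every saddle point $z'$ within $4R$ of $z^*$, and all $0\le j\le l\le K$,*

$$\|z_l-z'\|^2\le\|z_j-z'\|^2+C(\lambda+d\lambda^4K)R^2.\tag{6}$$

*Furthermore,*

$$\frac1K\sum_{k<K}\|F(z_k)\|\le CLR\Big(d\lambda+\frac1{\lambda^3K}\Big).\tag{7}$$

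*Proof.* **Dissipation.** For $k<K$ we have $\|g_k\|\le2LR$. Hence $\|x_{k+1}-x_k\|\le4\lambda R$ and $\|y_{k+1}-y_k\|\le3\lambda R$. It follows that $\|g_{k+1}-g_k\|\le5\lambda LR=\tau$ and $\|z_K-z^*\|\le3R$, so Lemma 2 applies.

If $|g_{k,i}|\ge5\tau$, the $i$-th summand in (5) is at most $\lambda g_{k,i}^2-2\tau|g_{k,i}|\le-\tau|g_{k,i}|$. Otherwise it is at most $55\tau^2\le60\tau^2-\tau|g_{k,i}|$. Thus

$$H_{k+1}-H_k\le\beta^2\big(60d\tau^2-\tau\|g_k\|_1\big).\tag{8}$$

Write $f_k=f(z_k)-f^*$. Convexity and concavity give, for $k\le K$,

$$|f_k|\le\|F(z_k)\|\,\|z_k-z^*\|\le3R\|F(z_k)\|\le9LR^2.\tag{9}$$

Also $\|\beta E_k\|\le15\lambda^2\sqrt d\,R\le\lambda R$. Therefore $\big|H_k-\|z_k-z'\|^2\big|\le C\lambda R^2$. Summing (8) proves (6), and also

$$\frac1K\sum_{k<K}\|g_k\|\le CLR\Big(d\lambda+\frac1{\lambda^3K}\Big).\tag{10}$$

**The residual grows slowly.** Put $b=\tau\sqrt d$ and $\rho_k=\|F(u_k)\|+b$. Since $\|F(z_k)-F(u_k)\|\le3\lambda b$, we have

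$$\|F(z_k)\|\le\rho_k\le\|F(z_k)\|+2b.$$

We also have $\|q_k-\nabla_yf(z_k)\|\le2\lambda\|g_k\|$, so $\|(g_k,-q_k)-F(u_k)\|\le5\lambda\rho_k$.

For $u'=u-\beta F(u)$, monotonicity gives $\langle F(u')-F(u),F(u)\rangle\le0$. Hence $\|F(u')\|^2\le(1+\lambda^2)\|F(u)\|^2$. Together with (4), this shows that $t_k:=\rho_{k+1}/\rho_k\le1+6\lambda^2$. Treating $t_k\ge1$ and $t_k<1$ separately gives $|t_k-1|\le12\lambda^2-\log t_k$. Since $\rho_0/\rho_K\le(2LR+2b)/b\le1/\lambda$,

$$\sum_{k<K}|t_k-1|\le12\lambda^2K+\log(1/\lambda).$$

**Transfer to the opponent.** Let $\Psi_k=f_k/\rho_k$, so that $|\Psi_k|\le3R$ by (9). Then

$$\sum_{k<K}\frac{f_{k+1}-f_k}{\rho_k}=\Psi_K-\Psi_0+\sum_{k<K}\Psi_{k+1}(t_k-1)\le CR\big(\lambda^2K+\log(1/\lambda)\big).\tag{11}$$

In the notation of Appendix A, convexity gives $D_x\ge-2\beta\|g_k\|^2$, and $D_y\ge\beta\|q_k\|^2/2$. Moreover $\|F(z_k)\|^2\le2\|g_k\|^2+2\|q_k\|^2$. Consequently

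$$\frac{f_{k+1}-f_k}{\beta\rho_k}\ge\frac{\|F(z_k)\|^2}{4\rho_k}-\frac{3\|g_k\|^2}{\rho_k}\ge\frac{\|F(z_k)\|-2b}4-3\|g_k\|.$$

Summing this inequality and applying (10) and (11) proves (7). ∎

*Proof of Theorem 1.* Let $z^*$ be the saddle point nearest to $z_0$.

(i) Here $\lambda\sqrt d\le c$ and $d\lambda^4K=c^4$. For small $c$, applying (6) inductively keeps all iterates within $2R$ of $z^*$. Then (7) gives the claim.

(ii) Let $\lambda_j$ and $K_j$ be the parameters of stage $j$. We have $d\lambda_j^4K_j=c^42^{-j}$ and $\lambda_j^3K_j=c^32^j$. The errors in (6) are summable over the stages, with total at most $3R^2$ for small $c$. By induction, all iterates stay within $2R$ of $z^*$.

By (7), $\liminf_k\|F(z_k)\|=0$, so a subsequence converges to a saddle point $z'$. Apply (6) with this $z'$, starting far along the subsequence. The initial distance and the sum of the remaining errors both tend to zero. Hence $z_k\to z'$.

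(iii) Let the stage length be $K=\lceil C_1\kappa/\lambda^3\rceil$ with $C_1\ge1$. The error in (6) is at most $CC_1cR^2$, and the right side of (7) is at most $C\sigma R(c+1/C_1)$. Choose $C_1$ large and then $c$ small, so that these are at most $R^2/8$ and $\sigma R/4$ respectively.

The stage then stays within $2R$ of $z^*$. By the error bound, one of its iterates is within $R/4$ of a saddle point $z'$. Applying (6) to this $z'$ gives $\operatorname{dist}(z_K,Z^*)\le R/2$. Repeat with $R/2$ in place of $R$. The constants in the three parts are chosen separately. ∎

## C TIMED ORDERS: PROOF OF THEOREM 2

Move any saddle point to the origin. Up to a constant, $f=x^\top Ay$, and $Z^*=\ker A^\top\times\ker A$. Define

$$H(z)=\|z\|^2-\beta x^\top Ay.$$

Since $\lambda\le1/36$, we have $0.98H(z)\le\|z\|^2\le1.02H(z)$. Let $z^\circ$ be the component of $z$ orthogonal to $Z^*$, and put $H^\circ=H(z^\circ)$. Then $H=H^\circ+\|z-z^\circ\|^2$, and $H^\circ$ does not depend on which saddle point is the origin.

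Write $\Delta_k=-\beta g_k$, and define the *profit* of coordinate $i$ by

$$P_{k,i}=\begin{cases}x_{k,i}\Delta_{k,i},& i\text{ early},\\-(x_{k,i}+\Delta_{k,i})\Delta_{k,i},& i\text{ late}.\end{cases}$$

**Lemma 4 (Exact energy balance).** *$H(z_{k+1})=H(z_k)-2\sum_{i\text{ switches}}P_{k,i}$.*

*Proof.* Substituting $y_{k+1}=y_k+\beta A^\top x_{k+1}$ gives

$$H(z_{k+1})=\|x_{k+1}\|^2+\|y_k\|^2+\beta x_{k+1}^\top Ay_k.\tag{12}$$

Hence $H(z_{k+1})-H(z_k)=\langle x_{k+1}+x_k,\ x_{k+1}-x_k-\Delta_k\rangle$. Coordinate $i$ moves by $\Delta_{k,i}$ if it does not switch, by $0$ if it becomes late, and by $2\Delta_{k,i}$ if it becomes early. These three cases give the formula. ∎

**Lemma 5 (A profitable turn exists).** *Suppose no switch is made at turns $0,\dots,N-1$, and $H^\circ\ge H/2$. Whatever the fixed order, some $k<N$ satisfies $\sum_i(P_{k,i})_+\ge H/(2N)$.*

*Proof.* During this run $H$, $H^\circ$ and $z-z^\circ$ are constant, and $\Delta_k=x_{k+1}-x_k$. With a sign depending only on $i$,

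$$2P_{k,i}=\pm(x_{k+1,i}^2-x_{k,i}^2)-\Delta_{k,i}^2.\tag{13}$$

Put $Q=\sum_{k<N}\sum_i|P_{k,i}|$ and $D=\sum_{k<N}\|\Delta_k\|^2$. Telescoping (13) gives

$$2\sum_{k<N}\sum_i(P_{k,i})_+\ge Q-D/2-1.02H.\tag{14}$$

We bound $Q-D$ and $Q+D$ from below.

**Step 1: $Q-D\ge-H/20$.** Fix a coordinate, omit its index, and take $k\le N-13$. Write $|P_k|=|\tilde x_k\Delta_k|$, where $\tilde x_k$ is $x_k$ for an early coordinate and $x_{k+1}$ for a late one.

Suppose $|\Delta_{k+l}-\Delta_k|\le|\Delta_k|/2$ for $1\le l\le12$. Then $6|\Delta_k|\le|\tilde x_k|+|\tilde x_{k+12}|$ and $|\Delta_k|\le2|\Delta_{k+12}|$, so

$$6\Delta_k^2\le|P_k|+2|P_{k+12}|.$$

In the opposite case, Cauchy–Schwarz gives $\Delta_k^2\le48\sum_{l=k}^{k+11}(\Delta_{l+1}-\Delta_l)^2$.

Now sum over coordinates and times. Use $\|\Delta_k\|^2\le1.02\lambda^2H$ for the last twelve times, and $\|\Delta_{l+1}-\Delta_l\|\le\lambda\|y_{l+1}-y_l\|$ throughout. This yields

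$$D\le Q/2+576\lambda^2\sum_{l<N}\|y_{l+1}-y_l\|^2+12.24\lambda^2H.$$

The identity $\beta(f(z_{l+1})-f(z_l))=\|y_{l+1}-y_l\|^2-\|\Delta_l\|^2$ bounds the remaining sum by $D+1.02\lambda H$. Since $576\lambda^2\le1/2$ and $\lambda\le1/36$, we obtain $D\le Q+H/20$.

**Step 2: $Q+D\ge9H$.** Divide the run into 100 blocks of $N_0=\lceil10/(\beta\sigma)\rceil$ turns. Consider one block, reindexed to start at $0$. Let $Q',D'$ be its contributions to $Q,D$, and let $\bar x$ be the mean of $x_1,\dots,x_{N_0}$.

For each coordinate,

$$\min_{1\le l\le N_0}x_{l,i}^2\le\bar x_i^2+\sum_{l<N_0}\Delta_{l,i}^2.$$

The first term suffices if the coordinate keeps one strict sign, and the second suffices otherwise. By (13), the total variation of $x_{l,i}^2$ on the block is at most $\sum_{l<N_0}(2|P_{l,i}|+\Delta_{l,i}^2)$. Sum over $i$ and cancel the constant kernel component from both sides:

$$\|x_k^\circ\|^2\le\|\bar x^\circ\|^2+2(Q'+D')\qquad(1\le k\le N_0).\tag{15}$$

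The identity $\beta N_0A^\top\bar x=y_{N_0}-y_0$ gives $\|\bar x^\circ\|^2\le0.041H^\circ$.

Let $B$ be the transpose of the pseudoinverse of $A$. Direct substitution gives

$$x_{k+1}^\top By_{k+1}-x_k^\top By_k=\beta\big(\|x_{k+1}^\circ\|^2-\|y_k^\circ\|^2\big).$$

Since $|x^\top By|\le0.51H^\circ/\sigma$, the block average of $\|x_{k+1}^\circ\|^2-\|y_k^\circ\|^2$ is at least $-0.102H^\circ$. Applying (12) to $z^\circ$ gives $\|x_{k+1}^\circ\|^2+\|y_k^\circ\|^2\ge0.98H^\circ$. Thus $\|x_k^\circ\|^2\ge0.439H^\circ$ for some $1\le k\le N_0$.

Now (15) gives $Q'+D'\ge0.19H^\circ\ge0.09H$. Summing over the blocks proves Step 2.

Finally, $Q-D/2=\frac14(Q+D)+\frac34(Q-D)\ge2.2H$. The right side of (14) is therefore at least $H$, which proves the lemma. ∎

*Proof of Theorem 2.* We show that a cycle starting with $H^\circ\le U$ lasts at most $10N^2$ turns, keeps $H^\circ\le U$, and ends with $H^\circ\le U/2$. The hypothesis holds initially because $U=2R^2$.

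Place the origin at the saddle point nearest to the first iterate of the cycle. During step 1 we have $z=z^\circ$ and $H=H^\circ\le U$. Telescoping the updates of $y$ gives

$$\|\hat x\|\le\frac{2\sqrt{1.02U}}{\beta\sigma N^2}\le\frac{\sqrt U}{16N}.$$

As long as $H\le U$, we have $\|\Delta_k\|\le\sqrt U$. Therefore

$$\sum_i|\hat P_i-P_{k,i}|\le\|\hat x\|\,\|\Delta_k\|\le\frac U{16N}.$$

By Lemma 4, each turn with a switch decreases $H$ by at least $U/(8N)$. Thus $H\le U$ persists, and there are at most $8N$ such turns. The cycle lasts at most $N^2+8N^2+N\le10N^2$ turns.

Suppose $H^\circ>U/2$ during its final $N$ turns. Then $H^\circ\ge H/2$, and Lemma 5 gives a turn with $\sum_i(P_{k,i})_+>U/(4N)$. At that turn $\sum_i(\hat P_i)_+>U/(8N)$, so a switch would have occurred. This contradiction proves the claim.

The rate follows from $\operatorname{dist}(z,Z^*)^2\le1.02H^\circ$ and $N\le1003/(\beta\sigma)$. The step lengths are $O(\operatorname{dist}(z_k,Z^*))$ and hence summable, so the iterates converge. ∎

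## D LARGEST-FIRST SHUFFLING: PROOF OF THEOREM 3

Implicit constants here depend only on $L,M,G,R$. Let $\nu$ be the first $k$ with $\|z_k-z^*\|>4R$, or $K$ if that is smaller. For $k<\nu$ we have $|\phi_i(z_k)|\le G$. Functions written without an argument are evaluated at $z_k$. We first treat current values.

**Step 1: the reference map.** Put $\vartheta=(1+\gamma)/2$. For any $u,w$, let $a=F(Ju)-F(Jw)$. Then $u-w=Ju-Jw+\vartheta ha$, so monotonicity gives $\langle u-w,a\rangle\ge\vartheta h\|a\|^2$. Hence

$$\|Tu-Tw\|^2\le\|u-w\|^2-\gamma h^2\|F(Ju)-F(Jw)\|^2.\tag{16}$$

Let $w_k=T^kz_0$. By (16), $\|w_k-z^*\|\le R$, the lengths $\|w_{k+1}-w_k\|$ are nonincreasing, and their squares sum to at most $R^2/\gamma$. Therefore

$$\|F(w_K)\|\le(1+\vartheta hL)\|F(Jw_K)\|\le\frac{2R}{h\sqrt{\gamma K}}.\tag{17}$$

At bounded distance from $z^*$, Taylor expansion gives

$$Tu=u-hF(u)+\vartheta h^2DF(u)F(u)+O(h^3).$$

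**Step 2: the mean epoch.** Write $j\prec i$ when $j$ is visited before $i$. By Grönwall's inequality, every point evaluated during epoch $k<\nu$ is within $O(h)$ of $z_k$. The update for component $i$ is therefore evaluated at $z_k-\beta\sum_{j\prec i}F_j-\alpha F_i+O(h^2)$. This gives the standard epoch expansion (Chae et al., 2024; Anonymous, 2026):

$$z_{k+1}=z_k-hF+\beta^2\sum_{j\prec i}DF_iF_j+\alpha\beta\sum_iDF_iF_i+O(h^3).$$

Put $p_i=p(\phi_i)$. For $i\ne j$, we have $\Pr(j\prec i)=\frac12(1+p_j-p_i)$. With $W=\frac1n\sum_ip_iDF_i$, it follows that

$$z_{k+1}=z_k-hF+\frac{h^2}2\Big[DF\,F+DF\,\frac1n\sum_ip_iF_i-WF\Big]+\zeta_k+e_k'.\tag{18}$$

Here $\zeta_k$ has conditional mean zero, $\|\zeta_k\|=O(h^2)$, and $\|e_k'\|\le h^2\Gamma+O(h^3)$.

**Step 3: the logarithm produces extrapolation.** Define

$$\chi(r)=\int_0^rp(t)\,dt,\qquad\ell(r)=\operatorname{sgn}(r)\,p(r),\qquad Y(z)=\frac1n\sum_i\chi(\phi_i(z))v_i.$$

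The function $\ell$ is nondecreasing and $|\ell|\le1$. For $|r|\le G$,

$$rp(r)-\chi(r)=\gamma\int_0^r\frac{|t|}{r_0+|t|}\,dt=\gamma r-r_0\ell(r).$$

Consequently

$$\frac1n\sum_ip_iF_i=Y+\gamma F+O(r_0).\tag{19}$$

Let $a_{k,i}=\phi_i(z_{k+1})-\phi_i(z_k)$ and $\ell_{k,i}=\ell(\phi_i(z_k))$. Since $|p(r)-p(r')|\le|\ell(r)-\ell(r')|$,

$$\big|\chi(\phi_i(z_{k+1}))-\chi(\phi_i(z_k))-p_ia_{k,i}\big|\le a_{k,i}(\ell_{k+1,i}-\ell_{k,i}).$$

Also $a_{k,i}=-h\langle\nabla\phi_i,F\rangle+O(h^2)$. Thus

$$Y(z_{k+1})-Y(z_k)=-hWF+O(h^2)+\varrho_k,\qquad\|\varrho_k\|\le\frac1n\sum_ia_{k,i}(\ell_{k+1,i}-\ell_{k,i}).\tag{20}$$

The same expansion of $a_{k,i}$ shows that $a_{k,i}=O(h)$, and that $a_{k,i}-a_{k-1,i}=O(h^2)$ for $1\le k<\nu$. Summation by parts, with $|\ell|\le1$, gives the pathwise bound

$$\sum_{k<\nu}\|\varrho_k\|=O(h+Kh^2).$$

Now set $u_k=z_k-\frac h2Y(z_k)$ and combine (18)–(20). The two terms containing $WF$ cancel. Moreover,

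$$-hF+\tfrac{h^2}2DF\,Y=-hF(u_k)+O(h^3).$$

The remaining second-order drift is $\vartheta h^2DF\,F$. Since $r_0=O(h)$, we obtain

$$u_{k+1}=Tu_k+\zeta_k+e_k,\qquad\sum_{k<\nu}\|e_k\|\le Kh^2\Gamma+O(h^2+Kh^3).\tag{21}$$

**Step 4: tracking the reference.** Let $b=h^2\sqrt K$ and $\psi(v)=\sqrt{\|v\|^2+b^2}$. This function is $1$-Lipschitz and has a $1/b$-Lipschitz gradient. By (16) and (21),

$$\psi(u_{k+1}-w_{k+1})\le\psi(u_k-w_k)+\langle\nabla\psi(Tu_k-Tw_k),\zeta_k\rangle+\frac{\|\zeta_k\|^2}{2b}+\|e_k\|.$$

Stopped at $\nu$, the inner products are martingale differences of size $O(h^2)$. The maximal Azuma–Hoeffding inequality bounds all their partial sums by $O(h^2\sqrt{K\log(2/\delta)})$ with probability at least $1-\delta/2$.

Since $u_k-z_k=O(h)$, on this event $\|z_k-w_k\|\le\mathcal E$ for every $k\le\nu$. In particular $\|z_\nu-z^*\|\le2R$, which forces $\nu=K$. The last-iterate bound follows from (17).

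For the mean squared residual, (16) and (21) give

$$\|u_{k+1}-z^*\|^2\le\|u_k-z^*\|^2-\gamma h^2\|F(Ju_k)\|^2+2\langle Tu_k-z^*,\zeta_k\rangle+O(h^4+\|e_k\|).$$

Apply Azuma–Hoeffding again, with failure probability $\delta/2$. Summing and using $\mathcal E\le R$ gives $\gamma h^2\sum_{k<K}\|F(Ju_k)\|^2=O(1)$. Finally, $F(z_k)=F(Ju_k)+O(h)$.

**Recorded values.** A record from the previous epoch is within $O(h)$ of $\phi_i(z_k)$, and $p$ is $(\gamma/r_0)$-Lipschitz. Using records therefore adds $O(h^3/r_0)$ to the error in (18). Equation (19) contributes $O(h^2r_0)$. For $r_0=\sqrt{hL}\,G$, both are $O(h^{5/2})$. The first epoch contributes $O(h^2)$ once. The rest of the proof is unchanged. ∎

## E PROOF OF PROPOSITION 1

(a) Move a saddle point to the origin and fix the sequence of steps. Each step is a linear shear, so $z_k=\Phi_kz_0$ with $\det\Phi_k=1$. The starting points whose iterates converge to a point of $Z^*$ form a linear subspace. If this were the whole space, $\Phi_k$ would converge to a matrix with range in $Z^*$. Such a matrix is singular because $A\ne0$, contradicting $\det\Phi_k=1$. The subspace is therefore proper and has measure zero. Fubini's theorem handles random sequences.

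(b) A step of either player adds a multiple of one vector to the other. It preserves $x_1y_2-x_2y_1$, which is nonzero initially and zero at the saddle point.

(c) Suppose first that $\beta L\ge2$. Group the steps on $(x_1,y_1)$ into maximal runs that move the same variable. We claim that at the start of each run, the resting variable has absolute value at least $1$ and at least that of the moving one. This holds initially. After $j\ge1$ steps of a run, the moving variable has absolute value at least $2j-1$ times that of the resting one. The claim thus passes to the next run, and the norm never falls below $1$.

If $\beta L<2$, put $a=\beta\sigma<2/\kappa$. A round multiplies $(x_2,y_2)$ by one of

$$\begin{pmatrix}1&-a\\a&1-a^2\end{pmatrix},\qquad\begin{pmatrix}1-a^2&-a\\a&1\end{pmatrix}.$$

Each is within $a^2$, in operator norm, of $\sqrt{1+a^2}$ times a rotation. Its smallest singular value is therefore at least $1-a^2\ge1-4/\kappa^2$. Multiplying over $K$ rounds proves the bound. ∎
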